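# Bayes factor consistency in partially linear regression for every nonparametric prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayes factor between a linear regression model and a partially linear alternative when the prior on the nonparametric component is arbitrary. Under a boundedness condition on the prior density of the coefficients and the error variance, we find the limit of the Bayes factor under the null. It is consistent, uniformly on compact sets, if and only if the nonparametric prior gives probability zero to the linear model. The boundedness condition cannot be weakened, and a slightly stronger form of it gives almost sure convergence at every null parameter. No entropy, small ball or posterior contraction assumption is needed under the null. For deterministic designs, consistency is governed by a critical value of the error variance.

*Keywords*: Almost sure consistency, Bayes factor, Comparison of experiments, Gaussian process priors, Partially linear models

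## 1 Introduction

Let $y^n$ be a sample of size $n$, and consider two Bayesian models for it,

$$\mathcal M_0=\{p^n_\theta,\ \theta\in\Theta,\ \pi_0\},\qquad \mathcal M_1=\{p^n_\lambda,\ \lambda\in\Lambda,\ \pi_1\},$$

where $\Theta\subset\mathbb R^k$ and $\Lambda$ may be infinite dimensional. The Bayes factor in favour of $\mathcal M_1$ is

$$B_{10}=\frac{m_1}{m_0},\qquad m_0=\int p^n_\theta(y^n)\,d\pi_0(\theta),\quad m_1=\int p^n_\lambda(y^n)\,d\pi_1(\lambda).$$

It is *consistent at* $\theta_0\in\Theta$ if $B_{10}\to0$ in $P_{\theta_0}$-probability. This property is delicate when $\mathcal M_1$ can approximate the members of $\mathcal M_0$.

The martingale argument of Doob (1949) settles the case of a point null (Dass and Lee, 2004). For a composite null it leaves an unspecified exceptional set of parameters and gives no uniformity. Ghosal et al. (2008) and McVinish et al. (2009) obtain consistency at a given $\theta_0$ by finding a posterior contraction rate under $\mathcal M_1$ and bounding the prior mass of a ball of that radius. Rousseau and Choi (2012) extend this method to non-i.i.d. data and apply it to the partially linear model; see also Choi and Rousseau (2015). Their Theorem 4 is the closest earlier result to ours. It asks the nonparametric prior to satisfy a small ball lower bound, a sieve and entropy condition, and a small ball upper bound.

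Particular priors are treated by Choi et al. (2009) and Hairault et al. (2022), and Chib and Kuffner (2016) review the subject. Kleijn (2021) derives consistency from tests whose prior-averaged errors vanish fast enough. Chatterjee et al. (2020) identify the almost sure limit of $n^{-1}\log B_{10}$, but in our setting this limit is zero under the null and does not decide consistency.

We remove all the assumptions on the nonparametric prior from Theorem 4 of Rousseau and Choi (2012), except the necessary one that it does not charge the null model. We identify exactly the priors on the remaining parameters for which this can be done. We also strengthen the conclusion to almost sure convergence. Section 2 gives a general theorem that turns separation on average over the null into uniform consistency. Section 3 treats the partially linear model and contains the main result, Theorem 3. Section 4 discusses its scope, and the Appendix proves the almost sure statement.

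## 2 General Theorem

For a measure $\nu$ on $\Lambda$ or $\Theta$, write $P_\nu=\int P_\lambda\,d\nu(\lambda)$ and $m_\nu=\int p_\lambda^n(y^n)\,d\nu(\lambda)$. Let $J_n(\nu)=m_\nu/p^n(y^n)$, where $p^n$ is the true density.

Throughout, $K$ is a compact subset of $\Theta$. We say that $X_n=O_P(r_n)$ *uniformly on* $K$ if $P_{\theta_n}[|X_n|>t_nr_n]\to0$ for all sequences $\theta_n\in K$ and $t_n\to\infty$, and we define $o_P$ likewise. The letters $c,C$ denote positive constants that may change from line to line.

We start with two standard inequalities.

**Lemma 1.** *Let $P$ be the true law, $\nu$ a finite measure and $t>0$.*

*(a) If $KL(p^n,p^n_\lambda)\le\kappa$ for all $\lambda\in S$, then $P[J_n(\nu)<\nu(S)e^{-t}]\le(\kappa+1)/t$.*

*(b) For any statistic $\psi$ with values in $[0,1]$, $P[J_n(\nu)>t]\le E(1-\psi)+t^{-1}\int\psi\,dP_\nu$.*

*Proof.* For (a), assume $\nu(S)>0$. By Jensen's inequality, $\log\{\nu(S)/J_n(\nu)\}$ is at most the $\nu$-average over $S$ of $(\log p^n/p_\lambda^n)_+$. The mean of this variable is $KL(p^n,p^n_\lambda)+E(\log p_\lambda^n/p^n)_+\le\kappa+1$, so Markov's inequality applies. For (b), take expectations in $1\{J_n(\nu)>t\}\le1-\psi+\psi J_n(\nu)/t$. $\square$

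The assumptions below involve a sequence $a_n>0$, typically $n^{-k/2}$, a probability measure $\rho$ on $\Theta$, and a finite measure $\nu$ on $\Lambda$, typically a restriction of $\pi_1$.

**Assumption A1.** For all large $n$ and all $\theta_0\in K$, $\ \pi_0\{\theta:KL(p^n_{\theta_0},p^n_\theta)\le C\}\ge ca_n$.

**Assumption A2.** For each $\delta>0$ there are jointly measurable confidence sets $C_n(y^n)\subset\Theta$ with

$$\sup_{y^n}\rho(C_n(y^n))=O(a_n),\qquad \liminf_n\int P_\theta[\theta\in C_n]\,d\rho(\theta)\ge1-\delta .$$

**Assumption A3.** There is a $\sigma$-finite measure $\tilde\nu$ on $\Lambda$ with the following property. For each $n$ and $\theta_0\in K$ there are Markov kernels $G_\theta$ on the sample space, measurable in $\theta$, such that for $\rho$-almost every $\theta$,

$$P^n_{\theta_0}G_\theta=P^n_\theta,\qquad P^n_\nu G_\theta\le P^n_{\tilde\nu}.$$

Assumption A3 says that the data can be randomized so as to move the null parameter, while the alternative stays below a fixed mixture. It is a comparison of experiments in the spirit of Blackwell (1953). Group invariance serves a related purpose in Berger et al. (1998) and Hendriksen et al. (2021), but our kernels need not be invertible.

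**Theorem 1.** *Assume A1–A3. Let $r_n>0$, and suppose that for each $\delta>0$ there are events $E_n$, depending on $y^n$, with $\liminf_nP_\rho(E_n)\ge1-\delta$ and $P_{\tilde\nu}(E_n)=O(r_n)$. Then, uniformly on $K$,*

$$J_n(\nu)=O_P(a_nr_n)\qquad\text{and}\qquad m_\nu/m_0=O_P(r_n).$$

*Proof.* Fix $\delta>0$ and $\theta_0\in K$. Put $A_\theta=E_n\cap\{\theta\in C_n\}$ and

$$\psi(y^n)=\int G_\theta(y^n,A_\theta)\,d\rho(\theta).$$

By A3, $E_{\theta_0}\psi=\int P_\theta(A_\theta)\,d\rho(\theta)$. This quantity does not depend on $\theta_0$, and it is at least $1-2\delta-o(1)$. By A3, Tonelli's theorem and A2,

$$\int\psi\,dP_\nu\le\int P_{\tilde\nu}(A_\theta)\,d\rho(\theta)=\int_{E_n}\rho(C_n(y^n))\,dP_{\tilde\nu}=O(a_nr_n).$$

Since $\delta$ is arbitrary, Lemma 1(b) gives the first claim. Lemma 1(a) and A1 give $a_n/J_n(\pi_0)=O_P(1)$, and the second claim follows. $\square$

The sequence $r_n$ may tend to zero arbitrarily slowly, because the factor $a_n$ comes from averaging over $\theta$. A similar volume argument appears in Rissanen (1986).

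## 3 Application to the partially linear model

Consider

$$y_i=z_i^\top\gamma+f(x_i)+\sigma\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),$$

where $z_i=(1,d_i^\top)^\top$, $d_i\in[-1,1]^p$ and $x_i\in[0,1]^q$. We parametrize by the **variance** $v=\sigma^2$. Thus $\theta=(\gamma,v)$, $\lambda=(\gamma,v,f)$ and $k=p+2$, and $\mathcal M_0$ is the model with $f=0$.

Unless stated otherwise, the $(d_i,x_i)$ are i.i.d. with law $\mu$, independent of the errors, and $Ezz^\top$ is nonsingular. Let $\|\cdot\|$ be the norm of $L^2(\mu)$. The squared distance from $f$ to the null model is

$$H(f)=\min_\gamma\|f-z^\top\gamma\|^2,$$

and we denote the minimizer by $\gamma_f$.

As in Rousseau and Choi (2012), $\pi_1=\pi_p\otimes\pi_f$, and $\pi_0$ and $\pi_p$ have continuous positive densities on $\Theta=\mathbb R^{p+1}\times(0,\infty)$. We call these densities $w_0(\gamma,v)$ and $w(\gamma,v)$. The prior $\pi_f$ is the law of **any** jointly measurable process with paths in $L^2(\mu)$.

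Let $Z$ be the matrix with rows $z_i^\top$. Put $f^n=(f(x_i))_{i\le n}$ and $H_n(f)=n^{-1}\min_\gamma|f^n-Z\gamma|^2$. Let $\hat\theta=(\hat\gamma,\hat v)$ be the maximum likelihood estimator in $\mathcal M_0$, and let $\hat\epsilon^n=y^n-Z\hat\gamma$. Given the design,

$$KL(p^n_{\lambda_0},p^n_\lambda)=\frac n2\Big(\frac{v_0}v-1-\log\frac{v_0}v\Big)+\frac{|Z(\gamma-\gamma_0)+f^n-f_0^n|^2}{2v}.\tag{3.1}$$

**Lemma 2.** *Let $\nu$ be a finite measure on $\Theta$ with continuous density $\bar w$. Uniformly over samples for which $Z^\top Z\ge cnI$ and $\hat\theta$ lies in a fixed compact set,*

$$m_0\asymp n^{-k/2}p^n_{\hat\theta},\qquad m_\nu/m_0=\bar w(\hat\theta)/w_0(\hat\theta)+o(1).$$

*Proof.* Direct calculation gives $p^n_\theta/p^n_{\hat\theta}=\exp\{-KL(p^n_{\hat\theta},p^n_\theta)\}$. By (3.1), the divergence is at least $cn(|\theta-\hat\theta|^2\wedge1)$ everywhere, and at most $Cn|\theta-\hat\theta|^2$ near $\hat\theta$. This gives the first claim. It also shows that the complement of a fixed ball around $\hat\theta$ contributes $o(m_0)$ to both integrals. The second claim follows from the continuity of $\bar w/w_0$. $\square$

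Under the null, $\hat\theta\to\theta_0$ almost surely, and $\hat\theta-\theta_0=O_P(n^{-1/2})$ uniformly on $K$. In particular $J_n(\pi_0)$ is of exact order $n^{-k/2}$ in probability.

### 3.1 Consistency under $\mathcal M_1$

The next result sharpens Theorem 3 of Rousseau and Choi (2012). It drops their tail condition on $\pi_0$, allows the alternatives to approach the null, and gives the exponent uniformly. Pointwise exponents of this kind are known (Walker et al., 2004; Chatterjee et al., 2020).

**Theorem 2.** *Let $\mathcal C$ be bounded in $L^2(\mu)$. Suppose that $\inf_{f_0\in\mathcal C}\pi_f(\|f-f_0\|\le\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}$, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\ge\log n$. Then, uniformly over $\lambda_0=(\theta_0,f_0)\in K\times\mathcal C$, we have $H_n(f_0)=H(f_0)+o_P(1)$ and*

$$\log B_{10}=\frac n2\log\Big(1+\frac{H_n(f_0)}{v_0}\Big)+O_P\Big(n\varepsilon_n^2+\sqrt{nH_n(f_0)}\Big).$$

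*Proof.* The prior mass bound limits the number of disjoint $\varepsilon_n$-balls centred in $\mathcal C$, so $\mathcal C$ is totally bounded. Moreover $\sqrt{H_n}$ is a seminorm with $EH_n(f)\le\|f\|^2$. The law of large numbers on a finite net therefore gives the first claim.

Apply Lemma 1 to the joint law of design and responses, with $S=\{|\theta-\theta_0|\le\varepsilon_n,\ \|f-f_0\|\le\varepsilon_n\}$ and $\psi=1$. This gives $\log(m_1/p^n_{\lambda_0})=O_P(n\varepsilon_n^2)$.

Put $h=H_n(f_0)/v_0=O_P(1)$ and $s=n^{-1}\sum\epsilon_i^2-1=O_P(n^{-1/2})$. Expanding the residual sum of squares gives $\hat v/v_0=1+h+s+t$, with $t=O_P(\sqrt{h/n}+1/n)$. Hence

$$\log\frac{p^n_{\lambda_0}}{p^n_{\hat\theta}}=\frac n2\{\log(1+h+s+t)-s\}=\frac n2\log(1+h)+O_P(\sqrt{nh}+1).$$

Since $\hat\theta$ is tight in $\Theta$, Lemma 2 gives $\log(p^n_{\hat\theta}/m_0)=O_P(\log n)$. Adding the three logarithms completes the proof. $\square$

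### 3.2 Under $\mathcal M_0$

Let $\Gamma$ be the subspace of those $\gamma$ for which $z^\top\gamma$ is almost surely a function of $x$. These are the directions in which $f$ can compensate for a change in $\gamma$. When $d$ and $x$ are independent, $\Gamma$ is the intercept axis. We use two conditions, neither of which involves $\pi_f$.

**Condition (V).** For every $V>0$, $w$ is bounded on $\{\operatorname{dist}(\gamma,\Gamma)\le V,\ v\le V\}$.

**Condition (V+).** There are $a>0$ and an integrable $C^1$ function $\omega>0$, with $\nabla\log\omega$ bounded, such that for every $V>0$, $\ w(\gamma,v)\le C_Vv^a\omega(\gamma)$ when $v\le V$.

Such an $\omega$ is bounded, so (V+) implies (V). Condition (V+) holds for the normal–inverse gamma prior. It also holds for a normal or Student prior on $\gamma$ with an independent inverse gamma or lognormal prior on $v$. Define

$$b(\theta)=\frac1{w_0(\theta)}\int_{\{H(f)=0\}}w(\gamma-\gamma_f,v)\,d\pi_f(f).$$

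**Theorem 3.**

*(i) Under (V), for every $\pi_f$, we have $B_{10}=b(\theta_0)+o_P(1)$ uniformly on compact sets. Hence consistency at one $\theta_0$, uniform consistency on all compact sets, and the condition*

$$\pi_f\{H(f)=0\}=0\tag{3.2}$$

*are equivalent.*

*(ii) Under (V+), for every $\pi_f$ and every $\theta_0$, we have $B_{10}\to b(\theta_0)$ almost surely under $P_{\theta_0}$.*

*(iii) Suppose that (V) fails and that the law of $x$ has no atoms. Then there are a prior $\pi_f$ satisfying (3.2), sample sizes $n_j\to\infty$, and points $\theta_j^*$ in a compact set, such that $B_{10}\to\infty$ in $P_{\theta_j^*}^{n_j}$-probability.*

Part (ii) is proved in the Appendix. For part (i) we need two lemmas. In the first, the design is an arbitrary fixed sequence for which $Z$ eventually has full rank. We set

$$a_n=(n\det Z^\top Z)^{-1/2}.$$

By Hadamard's inequality, $a_n\ge n^{-k/2}$. For almost every i.i.d. design, $a_n\asymp n^{-k/2}$.

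**Lemma 3.** *Fix the design. Let $K\subset\{v\le\bar v\}$, and let $I\subset[\bar v,\infty)$ be a bounded Borel set of positive measure. Let $\nu$ and $\pi$ be finite measures with $d\nu\le C1\{v\le V\}\,d\gamma\,dv\,d\pi(f)$, and put $V'=V+\sup I$. Then A1 holds, and so do the following statements, uniformly on $K$.*

*(a) Suppose that for each $\delta>0$ there are events $F_n\in\sigma(\hat\epsilon^n)$ with*

$$\liminf_n\frac1{|I|}\int_IP_{(0,v)}(F_n)\,dv\ge1-\delta,\qquad\int\!\!\int_0^{V'}P_{(0,v,f)}(F_n)\,dv\,d\pi(f)=O(r_n).$$

*Then $J_n(\nu)=O_P(a_nr_n)$.*

*(b) Suppose that a Borel set $E\subset\mathbb R^\infty$ is invariant under all shifts $y\mapsto y+Z\gamma$, that $P_{(0,v)}(E)=1$ for $v\in I$, and that $P_{(0,v,f)}(E)=0$ for $dv\,d\pi$-almost every $(v,f)$. Then $J_n(\nu)=o_P(a_n)$.*

*Proof.* The set $\{|Z(\gamma-\gamma_0)|\le1,\ 0\le v-v_0\le n^{-1/2}\}$ has volume $ca_n$. It stays in a compact set because $Z^\top Z$ increases with $n$. By (3.1), A1 holds.

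Let $\rho$ be uniform on $[0,1]^{p+1}\times I$. Then A2 holds with $C_n=\{|Z(\gamma-\hat\gamma)|\le R,\ |v-\hat v|\le R/\sqrt n\}$ for large $R$.

For A3, let $G_\theta$ send $y^n$ to

$$y^n+Z(\gamma-\gamma_0)+\sqrt{v-v_0}\,\xi,\qquad\xi\sim\mathcal N(0,I_n)\text{ independent of }y^n.$$

This kernel maps $P_{(\theta',f)}$ to $P_{(\theta'+\theta-\theta_0,f)}$ for all $\theta'$ and $f$. So A3 holds with $d\tilde\nu=C1\{v\le V'\}\,d\gamma\,dv\,d\pi(f)$.

For (a), take $E_n=F_n\cap\{|\hat\gamma|\le R\}$. The estimator $\hat\gamma$ is tight under $P_\rho$, so $\liminf P_\rho(E_n)\ge1-2\delta$ for large $R$. A change in $\gamma$ translates $\hat\gamma$ and leaves $\hat\epsilon^n$ unchanged. Therefore

$$\int P_{(\gamma,v,f)}(E_n)\,d\gamma=cR^{p+1}P_{(0,v,f)}(F_n),\tag{3.3}$$

and Theorem 1 applies.

For (b), let $\hat\gamma_{n_0}$ be the estimator at the first sample size for which $Z$ has full rank. By invariance, $E$ is determined by the sequence $y-Z\hat\gamma_{n_0}$. For $n\ge n_0$, the first $n$ terms of this sequence are a function of $\hat\epsilon^n$. Thus $E$ belongs to the $\sigma$-field generated by the increasing $\sigma$-fields $\sigma(\hat\epsilon^n)$. It can therefore be approximated by events $F_n\in\sigma(\hat\epsilon^n)$ under the sum of the two finite measures appearing in (a). So (a) holds with some $r_n\to0$. $\square$

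**Lemma 4.** *Let $V$ be large enough, depending on $K$, and let $\nu$ be the restriction of $\pi_1$ to $\{v>V\}$. Then $\sup_KP_{\theta_0}[J_n(\nu)>e^{-cn}]\le Ce^{-cn}$, for fixed or random design. For the i.i.d. design the same holds for the restriction to $\{\operatorname{dist}(\gamma,\Gamma)>V\}$.*

*Proof.* By Lemma 1(b), it suffices to find tests with exponentially small errors.

Let $K\subset\{v\le\bar v\}$ and $V\ge4\bar v$. Given the design, $n\hat v/v$ has a noncentral chi-square law under $P_\lambda$, and this law is stochastically larger than the central one. So the acceptance region $\{\hat v\le2\bar v\}$ gives the first claim.

For the second claim, let $z,z'$ be conditionally independent copies given $x$. For unit vectors $u\perp\Gamma$, the variables $u^\top(z-z')$ are uniformly bounded, and their second moments are bounded away from zero. Hence there are $s,\eta>0$ such that $P[|u^\top(z-z')|>s]\ge2\eta$ for all such $u$.

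Choose $A$ so that $P_{\theta_0}[|y_1|>A]\le\eta/3$ on $K$. Two responses $y,y'$ built from $z,z'$, with the same $x$ and the same error, differ by $(z-z')^\top\gamma$. If $\operatorname{dist}(\gamma,\Gamma)>2A/s$, it follows that

$$2P_\lambda[|y_1|>A]\ge P[|y-y'|>2A]\ge2\eta,$$

whatever $f$ and $v$ are. Now apply Hoeffding's inequality to the proportion of indices with $|y_i|>A$. $\square$

*Proof of Theorem 3(i).* We split $\pi_1$ according to whether $H(f)=0$.

If $H(f)=0$, then $f=z^\top\gamma_f$ almost surely and $\gamma_f\in\Gamma$. By Fubini's theorem, this part of $m_1$ almost surely equals $\int p^n_\theta\,b(\theta)w_0(\theta)\,d\theta$. The function $bw_0$ is integrable, and it is continuous by (V) and dominated convergence. By Lemma 2, its contribution to $B_{10}$ is $b(\theta_0)+o_P(1)$.

Now let $\pi$ be the restriction of $\pi_f$ to $\{H>0\}$. Take bounded functions $\varphi_l$, $l\ge1$, dense in $L^2(\mu)$, and put

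$$T_{nl}=n^{-1}\sum_{i\le n}\varphi_l(d_i,x_i)\hat\epsilon^n_i.\tag{3.4}$$

By the strong law, $T_{nl}\to\langle\varphi_l,f-z^\top\gamma_f\rangle$ almost surely under $P_\lambda$. So the invariant event $E=\{T_{nl}\to0\text{ for all }l\}$ has probability one under the null and probability zero when $H(f)>0$. By Fubini's theorem, Lemma 3(b) applies for almost every design. Integrating over the design by dominated convergence, we obtain, uniformly on $K$,

$$J_n(\nu)=o_P(n^{-k/2})\quad\text{for every finite }\nu\text{ with }d\nu\le C1\{v\le V,\ H(f)>0\}\,d\theta\,d\pi_f.\tag{3.5}$$

By (V), this covers the restriction of $\pi_1$ to $\{H>0,\ v\le V,\ \operatorname{dist}(\gamma,\Gamma)\le V\}$. Lemma 4 covers the rest. The equivalences follow because $w>0$. $\square$

*Proof of Theorem 3(iii).* We build a prior whose mixture imitates the null, a device familiar from Barron et al. (1999).

Since (V) fails, there are $V$ and points $\theta_j=(\gamma_j'+\gamma_j'',v_j)$ with $\gamma_j'\in\Gamma$, $|\gamma_j''|\le V$, $v_j\le V$ and $w(\theta_j)>4^j$. Write $z^\top\gamma_j'=h_j(x)$, and put $\theta_j^*=(\gamma_j'',V+1)$. Choose increasing $n_j>p+1$ such that $w>4^j$ on $\theta_j+S_j$, where

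$$S_j=\{|\gamma|\le n_j^{-1/2},\ 0\le v\le n_j^{-1/2}\}.$$

Since $x$ has no atoms, there is $\ell_j>0$ such that $x_1,\dots,x_{n_j}$ are $\ell_j$-separated in the maximum norm with probability at least $1-2^{-j}$.

Let $W$ be the continuous centred stationary Gaussian field with covariance $\prod_{l\le q}(1-|t_l|)_+$. Under $\pi_f$, take with probability $2^{-j}$

$$f=-h_j+\sqrt{V+1-v_j}\;W(\cdot/\ell_j).$$

On the separation event the variables $W(x_i/\ell_j)$, $i\le n_j$, are i.i.d. standard normal. Their vector then lies in the column space of $Z$ with probability zero, which gives (3.2) by Fubini's theorem.

On the same event, averaging $p^{n_j}_{(\theta,f)}$ over the $j$th component of $\pi_f$ gives $p^{n_j}_{\theta-\theta_j+\theta_j^*}$. Hence

$$m_1\ge2^j\int_{\theta_j^*+S_j}p^{n_j}_\theta\,d\theta .$$

Under $P_{\theta_j^*}$, Lemma 1(a) gives $2^jn_j^{-k/2}/J_{n_j}(\pi_1)=O_P(1)$, and Lemma 2 gives $J_{n_j}(\pi_0)=O_P(n_j^{-k/2})$. Thus $1/B_{10}=O_P(2^{-j})$. $\square$

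**Remark 1.** Take a normal prior on $\gamma$ and an independent gamma prior on $\sigma$. Then (V) holds exactly when the shape parameter is at least 2, and (V+) holds when it exceeds 2.

The half-normal and half-Cauchy priors on $\sigma$ (Gelman, 2006) violate (V), and they can fail at a fixed parameter with a simple $\pi_f$. Let $x$ have a bounded density, let $f=W(\cdot/\ell)$ with $\ell$ uniform on $(0,1)$, and let $v_0=1$. Condition (3.2) holds because the covariance of $W$ is strictly positive definite. The design is $\delta n^{-2/q}$-separated with probability $1-O(\delta^q)$, and $\pi_p(v\le n^{-1/2})\asymp n^{-1/4}$. The preceding argument gives

$$1/B_{10}=O_P(n^{2/q-1/4}).$$

For $q\ge9$ the Bayes factor therefore selects the wrong model with probability tending to one.

For deterministic designs the answer can depend on the noise level. Below, $P_{\pi_0}$ and $P_{\pi_1}$ are laws of the infinite sequence of responses.

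**Theorem 4.** *Fix any design for which $Z$ eventually has full rank, and any $\pi_f$. Suppose that $w$ is bounded on $\{v\le V\}$ for every $V$. There is $v_c\in[0,\infty]$, depending only on the design and on $\pi_f$, such that the Bayes factor is uniformly consistent on compact subsets of $\{v<v_c\}$ and inconsistent at almost every $\theta$ with $v>v_c$. Moreover, $v_c=\infty$ if and only if $P_{\pi_0}\perp P_{\pi_1}$.*

*Proof.* For $U\subset\Theta$ put $P_U=\int_UP_\theta\,d\pi_0$. Let $v_c$ be the supremum of those $u\ge0$ for which some $U\subset\{v\ge u\}$ of positive measure satisfies $P_U\perp P_{\pi_1}$, with $\sup\emptyset=0$. Since $w_0$ and $w$ are positive, $v_c$ does not depend on them.

Suppose that consistency holds on $U$. Then $P_U[B_{10}>\delta]\to0$ for each $\delta>0$, while $P_{\pi_1}[B_{10}\le\delta]\le\delta$ for all $n$. Hence $P_U\perp P_{\pi_1}$. This proves the inconsistency claim.

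Now let $K\subset\{v\le\bar v\}$ with $\bar v<v_c$. There is an event $E'$ with $P_{\pi_1}(E')=0$ such that $P_\theta(E')=1$ on a subset of $\{v\ge\bar v\}$ of positive measure. The set

$$E=\{y:\operatorname{Leb}\{\gamma:y+Z\gamma\in E'\}>0\}$$

is invariant. By Fubini's theorem it satisfies the hypotheses of Lemma 3(b) for a suitable $I$. Lemmas 3 and 4 give uniform consistency on $K$.

Finally, $P_{\pi_0}\perp P_{\pi_1}$ implies $v_c=\infty$ by definition. The converse follows from the second paragraph with $U=\Theta$. $\square$

Finite positive values of $v_c$ occur. If the $x_i$ are distinct and the $f(x_i)$ are i.i.d. $\mathcal N(0,\tau^2)$ under $\pi_f$, then $v_c=\tau^2$.

### 3.3 The case of Gaussian process priors

We return to the i.i.d. design. When $f$ has a Gaussian component, the same argument gives a rate.

**Corollary 1.** *Suppose that $f=f_1+f_2$ under $\pi_f$, where $f_1,f_2$ are independent processes in $L^2(\mu)$ and $f_1$ is Gaussian. Suppose that the covariance of $f_1-z^\top\gamma_{f_1}$ has rank at least $j\ge1$. Then, uniformly on compact sets, $B_{10}=O_P(n^{-j/2})$ under (V), and $B_{10}=O_P(n^{(k-j)/2})$ for every $\pi_p$.*

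*Proof.* Choose $j$ of the functions $\varphi_l$ so that the vector $(\langle\varphi_l,f_1-z^\top\gamma_{f_1}\rangle)_l$ has nonsingular covariance. Let $T_n$ be the corresponding vector of statistics (3.4).

For almost every design, the contribution of $f_1$ to $T_n$ is a Gaussian vector that converges almost surely to the vector above. Its covariance therefore converges too. The other contributions to $T_n$ are independent of it. Hence, for large $n$, the density of $T_n$ under $\int P_{(\theta,f)}\,d\pi_f$ is bounded uniformly in $n$ and $\theta$.

The event $F_n=\{|T_n|\le R/\sqrt n\}$ thus has probability $O(n^{-j/2})$ under these mixtures. Under the null, with $v$ bounded, it has probability $1-O(R^{-2})$. Lemmas 3(a) and 4 give the first bound. Lemma 1(b) with $\psi=1_{F_n}$ gives the second. $\square$

For every infinite dimensional Gaussian prior, $B_{10}$ thus decays faster than any power of $n$, whatever $\pi_p$ is. The randomly truncated series (3.15) of Rousseau and Choi (2012) is covered with $j=1$ as soon as its basis function $\xi_1$ satisfies $H(\xi_1)>0$. No decay of the coefficient variances is needed, and no tail condition on the truncation level.

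## 4 Discussion

Under (V), consistency under the null requires nothing of the nonparametric prior beyond (3.2). Without (V), a rough $f$ can imitate the noise and take advantage of prior mass concentrated near $v=0$. This is why boundedness is required for the density of the variance, rather than that of the standard deviation.

Theorem 1 trades assumptions on the prior for an assumption on the model, so it does not contain the general Theorem 2 of Rousseau and Choi (2012). Their conditions may also apply to particular pairs $(\pi_p,\pi_f)$ for which (V) fails. We have not settled almost sure convergence when (V) holds and (V+) does not. Nor have we settled it for deterministic designs, since the proof below uses exchangeability.

## 5 Appendix: Proof of Theorem 3(ii)

Under a fixed $P_{\theta_0}$ the Bayes factor is not in general a supermartingale. We compare it with a process whose square root has summable upward drift. The main step, (5.8), shows that the predictive distribution matches the empirical mean of the null score to an accuracy better than $n^{-1/2}$, whatever $\pi_f$ is.

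We use three classical results.

- **Robbins and Siegmund (1971).** If $U_n,\beta_n,\xi_n\ge0$ are adapted and $E[U_{n+1}\mid\mathcal F_n]\le(1+\beta_n)U_n+\xi_n$, then $U_n$ has a finite limit almost surely on $\{\sum(\beta_n+\xi_n)<\infty\}$.
- **Burkholder (1973).** For $j\ge2$, the $L^j$ norm of the square function of a martingale is at most $C_j$ times the supremum of the $L^j$ norms of its terms.
- **The Landau–Kolmogorov inequality in $L^1(\mathbb R)$ (Stein, 1957).** For $0<i<j$ and $\delta>0$, $\ \|F^{(i)}\|_1\le C_j(\delta^{-i}\|F\|_1+\delta^{j-i}\|F^{(j)}\|_1)$.

Fix $\theta_0$. Let $P$ and $E$ refer to the i.i.d. sequence $X_i=(d_i,x_i,y_i)$ under $\theta_0$, and let $\mathcal F_n$ be its filtration. Let $p_\lambda$ be the density of one observation with respect to $\mu\otimes dy$, and put $p_0=p_{\theta_0}$. By the heat equation,

$$\nabla_\theta\,p_{(\theta,f)}=\mathcal Dp_{(\theta,f)},\qquad\text{where }\ \mathcal Dg=\big(-z\,\partial_yg,\ \tfrac12\partial_y^2g\big).\tag{5.1}$$

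The operator $\mathcal D$ does not depend on $f$. Define

$$s=\frac{\mathcal Dp_0}{p_0},\qquad\mathcal I=Ess^\top,\qquad S_n=\frac1n\sum_{i\le n}s(X_i),\qquad Q_n=n^{k/2}e^{-nS_n^\top\mathcal I^{-1}S_n/2}.$$

The matrix $\mathcal I$ is nonsingular, and $|s|$ has a finite exponential moment.

**Step 1. Reduction.** We may take $a\le1$ in (V+). Choose $V\ge v_0$ as in Lemma 4. Let $\chi(u)=e^{-1/u}1\{u>0\}$ and

$$\varpi(\theta)=\omega(\gamma)\,v^a\,\chi(V+1-v).$$

We shall prove that, for every finite measure $\pi$ with an atom at $f=0$,

$$Q_nJ_n(\varpi\otimes\pi)\ \text{ converges almost surely to a finite limit.}\tag{5.2}$$

We first deduce the theorem from (5.2). Let $\pi^+$ be the restriction of $\pi_f$ to $\{H>0\}$. Applying (5.2) to $\pi^++\delta_0$ and to $\delta_0$ shows that $Q_nJ_n(\varpi\otimes\pi^+)$ converges almost surely. The limit is zero, by (3.5) and the bound $Q_n\le n^{k/2}$.

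Taylor's formula and the law of the iterated logarithm show that the log likelihood ratio at $\theta_0+\mathcal I^{-1}S_n$ equals $nS_n^\top\mathcal I^{-1}S_n/2+o(1)$ almost surely. By Lemma 2, $\liminf Q_nJ_n(\pi_0)>0$ almost surely.

Since $w\le C\varpi$ on $\{v\le V\}$, the contribution of $\{H>0,\ v\le V\}$ to $B_{10}$ tends to zero almost surely. So does that of $\{H>0,\ v>V\}$, by Lemma 4 and the Borel–Cantelli lemma. The contribution of $\{H=0\}$ tends to $b(\theta_0)$ by Lemma 2. It remains to prove (5.2).

**Step 2. Removing small variances.** Let $N$ run through the large powers of 2. Put

$$T=N^{1/40},\qquad\varpi_N(\theta)=\varpi(\theta)\,\chi(T^{1/2}v-1),\qquad J_n^N=J_n(\varpi_N\otimes\pi).$$

Call a quantity *negligible* if it is $O(N^{-C})$ for every $C$. The densities $\varpi_N$ increase with $N$ and vanish for $v\le T^{-1/2}$. Since $1-\chi(u-1)\le(2/u)^a$ for $u>0$, we have $0\le\varpi-\varpi_N\lesssim T^{-a/2}$.

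Let $r=N^{-1/2}\log N$. Let $G$ be the event that, at sample size $N$, $Z$ has full rank, $|\hat\gamma-\gamma_0|\le r$ and $|\hat v-v_0|\le r$. Then $P(G^c)$ is negligible.

Given a full rank design, under $P_\lambda$ with $v\le V+1$, the statistic $\hat v$ has mean $v(N-p-1)/N+H_N(f)$ and variance at most $C(1+H_N(f))/N$. Apply Chebyshev's inequality separately in the cases $H_N(f)\le2v_0+2$ and $H_N(f)>2v_0+2$. This gives

$$\int_0^{V+1}P_\lambda[|\hat v-v_0|\le r]\,dv\lesssim r,$$

uniformly in $f$ and the design. Integrating over $\gamma$ as in (3.3), we find that the nonnegative martingale $L_n=J_n(\varpi\otimes\pi)-J_n^N$ satisfies $E[1_GL_N]\lesssim T^{-a/2}r^k$. The maximal inequality then yields

$$P\Big[G,\ \sup_{n\ge N}L_n>T^{-a/4}N^{-k/2}\Big]\lesssim T^{-a/4}(\log N)^k.$$

These bounds are summable over powers of 2. Hence, almost surely for all large $N$,

$$\max_{N\le n\le2N}Q_n\{J_n(\varpi\otimes\pi)-J_n^N\}\lesssim T^{-a/4}.\tag{5.3}$$

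**Step 3. Predictive densities.** Fix $N$. Let $M$ be the joint law of $\lambda$ and the data under the prior proportional to $\varpi_N\otimes\pi$. The normalizing constants stay bounded away from zero and infinity. Let $g_n$ be the predictive density of $X_{n+1}$ given $\mathcal F_n$ under $M$, and put

$$u_n=\sqrt{g_n/p_0}-1,\qquad h_n^2=\int u_n^2\,p_0 .$$

We write $\operatorname{av}$ for the average over $N\le n<2N$.

Restricting the prior to $f=0$ and $|\theta-\theta_0|\le N^{-2}$ gives

$$\log J_{2N}^N\ge-C\log N-CN^{-2}\sum_{i\le2N}\epsilon_i^2 .$$

This has two consequences. First, $J^N_{2N}\ge N^{-C'}$ outside an event of negligible $P$-probability. Therefore *events in $\mathcal F_{2N}$ that are negligible under $M$ are negligible under $P$*. Second, the Kullback–Leibler divergence between the laws of $2N$ observations under $P$ and $M$ is $O(\log N)$. Since $h_n^2\le KL(p_0,g_n)$, the chain rule, used as in Barron (1987), gives

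$$\operatorname{av}Eh_n^2\lesssim(\log N)/N\lesssim T/N.\tag{5.4}$$

Let $[\,\cdot\,]_T$ denote projection onto the ball of radius $T$ in $\mathbb R^k$. Define

$$\bar s=[s]_T,\qquad\bar S_n=\frac1n\sum_{i\le n}\bar s(X_i),\qquad\eta_n=\int\bar s\,g_n,\qquad D_n=\eta_n-\bar S_n.$$

The quantities $E|s-\bar s|^2$ and $E|S_n-\bar S_n|$ are negligible.

For $n\ge N$, the variable $\eta_n-\bar S_N$ is the conditional expectation under $M$, given $\mathcal F_n$, of $\int\bar s\,p_\lambda-\bar S_N$. By Hoeffding's inequality, the latter has $L^j(M)$ norm at most $C_jTN^{-1/2}$ for every $j$. By Burkholder's inequality, the sum $\sum_{N\le n<2N}|\eta_{n+1}-\eta_n|^2$ exceeds $T^3/N$ with negligible probability under $M$, and hence under $P$. This sum never exceeds $4NT^2$, and $|\bar S_{n+1}-\bar S_n|\le2T/N$. Therefore

$$\operatorname{av}E|\eta_{n+1}-\eta_n|^2+\operatorname{av}E|D_{n+1}-D_n|^2\lesssim T^3N^{-2}.\tag{5.5}$$

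**Step 4. The score of the predictive density.** Put

$$R_n=[\mathcal Dg_n/g_n]_T-\bar s+\eta_n,$$

so that $|R_n|\le3T$. We claim that, up to nonrandom negligible terms, which we omit in this step and the next,

$$\int|R_n|^2p_0\lesssim T^2h_n,\qquad\Big|\int R_n\,p_0\Big|\lesssim Th_n^{3/2}.\tag{5.6}$$

The idea of controlling the score of a Gaussian mixture by a Hellinger distance comes from Jiang and Zhang (2009). A crude bound suffices here.

As a function of $y$, $g_n$ is a mixture of normal densities with variances at least $T^{-1/2}$. Hence $\|\partial_y^j(g_n-p_0)\|_1\le C_jT^{j/4}$. Also $\|g_n-p_0\|_1\le2h_n$. Apply the Landau–Kolmogorov inequality in $y$, with $\delta=T^{-1/2}$ and $j$ arbitrarily large, and integrate over $\mu$. This gives $\|\mathcal D(g_n-p_0)\|_1\lesssim Th_n$, and so

$$\int|\mathcal Dg_n-\bar sg_n|\le\|\mathcal D(g_n-p_0)\|_1+E|s-\bar s|+T\|g_n-p_0\|_1\lesssim Th_n.$$

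The projection is a contraction, and $|\eta_n|\lesssim Th_n$. Thus $\int|R_n|g_n\lesssim Th_n$. Since $|R_n|\le3T$, the same bound holds for $\int|R_n|p_0$, and the first part of (5.6) follows.

Under $p_\lambda$ with $v\ge T^{-1/2}$, the score $\mathcal Dp_\lambda/p_\lambda$ has $L^j$ norm at most $C_jT^{1/2}$. By Jensen's inequality,

$$\int|\mathcal Dg_n/g_n|^jg_n\le C_jT^{j/2}\qquad\text{for every }j\ge1.\tag{5.7}$$

Because $\int\mathcal Dg_n=0$, this makes $\int R_ng_n=\int[\mathcal Dg_n/g_n]_T\,g_n$ negligible. Finally $g_n-p_0=(2u_n+u_n^2)p_0$, so

$$\Big|\int R_n(g_n-p_0)\Big|\le2h_n\Big(\int|R_n|^2p_0\Big)^{1/2}+3Th_n^2\lesssim Th_n^{3/2}.$$

This proves (5.6).

**Step 5. Matching the mean score.** Let $m$ be the marginal density of $X_1,\dots,X_{n+1}$ under $M$. Put $A_i=\mathcal D_im/m$, where $\mathcal D_i$ acts on the $i$th observation. Then $A_{n+1}=(\mathcal Dg_n/g_n)(X_{n+1})$. By (5.1) and integration by parts in $\theta$,

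$$\sum_{i\le n+1}A_i=-E_M[\nabla\log\varpi_N(\theta)\mid\mathcal F_{n+1}].$$

The functions $u^{-2j}\chi(u)$ are bounded, so $\nabla\log\varpi_N$ has $L^j(M)$ norm at most $C_jT^{1/2}$. By (5.7) and exchangeability, so does each $A_i$. Hence $|\sum A_i|\le T$ and $\max_i|A_i|\le T$ outside an event that is negligible under $M$, and therefore under $P$. It follows that $E|\sum_i[A_i]_T|\lesssim T$.

Let $\varepsilon=N^{-5/8}$ and $\Psi_n=D_n/(\varepsilon\vee|D_n|)$. Then

$$|\Psi_n|\le1,\qquad\Psi_n^\top D_n\ge|D_n|-\varepsilon,\qquad|\Psi_{n+1}-\Psi_n|\le|D_{n+1}-D_n|/\varepsilon .$$

The variable $\Psi_{n+1}$ is a symmetric function of $X_1,\dots,X_{n+1}$. Exchangeability under $P$ therefore gives

$$|E\Psi_{n+1}^\top[A_{n+1}]_T|\lesssim T/N,\qquad E\Psi_{n+1}^\top\bar s(X_{n+1})=E\Psi_{n+1}^\top\bar S_{n+1}.$$

Substituting $[A_{n+1}]_T=R_n(X_{n+1})+\bar s(X_{n+1})-\eta_n$, we obtain

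$$E\Psi_{n+1}^\top D_{n+1}=E\Psi_{n+1}^\top R_n(X_{n+1})+E\Psi_{n+1}^\top(\eta_{n+1}-\eta_n)+O(T/N).$$

In the first term on the right, write $\Psi_{n+1}=\Psi_n+(\Psi_{n+1}-\Psi_n)$. Condition on $\mathcal F_n$ for the first piece, and use the Cauchy–Schwarz inequality for the second. By (5.6),

$$E|D_{n+1}|\lesssim\varepsilon+TEh_n^{3/2}+\frac T\varepsilon\big(E|D_{n+1}-D_n|^2\,Eh_n\big)^{1/2}+E|\eta_{n+1}-\eta_n|+\frac TN .$$

Averaging over $n$ and using (5.4) and (5.5), we conclude that

$$\operatorname{av}E|D_n|\lesssim\varepsilon+T^2N^{-3/4}+\varepsilon^{-1}T^3N^{-5/4}\lesssim T^3N^{-5/8}.\tag{5.8}$$

**Step 6. The drift is summable.** For $N\le n<2N$, put $\tau=\mathcal I^{-1/2}S_n$, $\zeta=\mathcal I^{-1/2}s(X_{n+1})$ and $u=u_n(X_{n+1})$. Write $E_n$ for expectation given $\mathcal F_n$. We have

$$\Big(\frac{Q_{n+1}J^N_{n+1}}{Q_nJ_n^N}\Big)^{1/2}=(1+u)(1+\alpha),$$

where

$$\log(1+\alpha)=\frac k4\log\Big(1+\frac1n\Big)+\frac{n|\tau|^2-2n\tau^\top\zeta-|\zeta|^2}{4(n+1)}.$$

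Let $\beta_n=\{E_n(1+u)(1+\alpha)-1\}_+$. It is finite because $\alpha$ is bounded above given $\tau$.

Put $\delta_n=n^{-1/2}\log n$. Almost surely $|\tau|\le\delta_n$ for all large $n$. On this event, for large $n$,

$$|\log(1+\alpha)|\lesssim\delta_n(1+|\zeta|^2),\qquad\log(1+\alpha)\le1+\delta_n|\zeta|.$$

The vector $\zeta$ is centred, has identity covariance and has an exponential moment. Taylor's formula therefore gives

$$E_n\alpha=\tfrac38|\tau|^2+O(\delta_n^3),\qquad E_n\big(\alpha+\tfrac12\tau^\top\zeta\big)^2=O(\delta_n^4).$$

Let $\kappa=2E_n[u\zeta]$. By Bessel's inequality, $E_nu=-h_n^2/2\le-|\kappa|^2/8$. Hence

$$\begin{aligned}E_n(1+u)(1+\alpha)-1&\le-\tfrac18|\kappa|^2-\tfrac14\tau^\top\kappa+\tfrac38|\tau|^2+O(\delta_n^2h_n+\delta_n^3)\\&=-\tfrac12\tau^\top(\kappa-\tau)-\tfrac18|\kappa-\tau|^2+O(\delta_n^2h_n+\delta_n^3).\end{aligned}$$

Moreover $\eta_n=\int(1+u_n)^2\bar s\,p_0=\mathcal I^{1/2}\kappa+O(Th_n^2)$, up to a negligible term. So, almost surely for all large $n$,

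$$\beta_n\lesssim\delta_n\big(|D_n|+|S_n-\bar S_n|+Th_n^2\big)+\delta_n^2h_n+\delta_n^3 .$$

By (5.4) and (5.8), the sum of the right side over $N\le n<2N$ has expectation

$$O(T^3N^{-1/8}\log N)=O(N^{-1/20}\log N).$$

This is summable over powers of 2, so $\sum\beta_n<\infty$ almost surely.

Finally, set $U_n=(Q_nJ_n^N)^{1/2}$ for $N<n\le2N$. Then $E_nU_{n+1}\le(1+\beta_n)U_n+\xi_n$, where $\xi_n=0$ unless $n$ is a power of 2, and

$$\xi_N=(1+\beta_N)\{Q_N(J_N^N-J_N^{N/2})\}^{1/2}.$$

By (5.3), $\sum\xi_n<\infty$ almost surely. The Robbins–Siegmund theorem shows that $U_n$ has a finite limit almost surely. Together with (5.3), this proves (5.2). $\square$
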